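# The Exact Risk of Ridge Regression on Hashed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model with too many features is often trained on a random sketch of them. For Gaussian sketches the statistical effect is known exactly: on average, ridge regression on the sketch behaves like ridge regression on the original features with a larger penalty. LeJeune *et al.* (2024) and Patil and LeJeune (2024) extended this theory to all asymptotically free sketches, and gave numerical evidence that it covers CountSketch, the sketch behind feature hashing. Whether it does, and what the risk of hashed ridge regression actually is, remained open.

We answer both questions. Hashing acts as an independent *compound Poisson* penalty on every feature, whose law solves an explicit recursion. This determines the expected test error, the mean predictor and the degrees of freedom, up to an error that vanishes as the number of buckets grows. The result is uniform over all data of bounded norm and over the numbers of samples and features. With $s$ hash functions, the sketch is asymptotically free if and only if $s\to\infty$. For every such data set, the Gaussian formula overstates the degrees of freedom per bucket by $\Theta(\varphi^2/s^2)$, where $\varphi$ is a normalized sum of the fourth powers of the feature norms.

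## 1 Introduction

*Feature sketching* replaces $d$ features by $m$ random linear combinations before a model is trained. When $m$ is much larger than the effective dimension of the data, embedding theorems show that the model hardly changes. When the two are comparable, the sketch changes the model by a constant amount and becomes a form of regularization. In this regime one would like to know exactly which estimator is being computed.

**Sketched Ridge Regression.** Let $X\in\mathbb R^{n\times d}$ be a training matrix with columns $x_1,\dots,x_d$, let $y\in\mathbb R^n$, and write $H=X^TX$. Given a sketch $A\in\mathbb R^{m\times d}$, put $Z=XA^T$ and
$$\hat\theta=\arg\min_{\theta\in\mathbb R^m}\ \|y-Z\theta\|^2+\|\theta\|^2,\qquad \hat w=A^T\hat\theta .$$
Any other positive ridge parameter is obtained by rescaling the features. The *degrees of freedom* of the fit are $\mathrm{df}=m-\operatorname{tr}(I+Z^TZ)^{-1}$. The *test error* of a predictor $w$ is $\mathrm{err}(w)=\|y'-X'w\|^2$, where $X'$ is a test matrix with columns $x'_1,\dots,x'_d$. The choice $X'=\Sigma^{1/2}$, $y'=\Sigma^{1/2}w^*$ gives the excess risk in a linear model with covariance $\Sigma$.

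For a sketch with independent $N(0,1/m)$ entries, LeJeune *et al.* [LPJ+24] showed that $\hat w$ is asymptotically equivalent, to first order, to the ridge predictor $w_\mu=(H+\mu I)^{-1}X^Ty$. Here $\mu\ge1$ solves
$$1-\frac1\mu=\frac1m\operatorname{tr}\big(H(H+\mu I)^{-1}\big), \tag{1}$$
and the common value of the two sides is the predicted value of $\mathrm{df}/m$. An equivalence with ridge regression also holds, for a suitable $\mu$, when $A^TA$ is asymptotically (infinitesimally) free from the data. Under this assumption Patil and LeJeune [PL24] derived the risk of sketched ridge regression and of its ensembles.

**Feature Hashing.** The hashing trick of Weinberger *et al.* [WDL+09] uses the CountSketch matrix [CCF04]. Each feature $j$ receives a uniform bucket $h(j)\in[m]$ and a uniform sign $\sigma_j$, all independent, and column $j$ of $A$ is $\sigma_je_{h(j)}$. By *$s$-hashing* we mean the multiple hashing of [WDL+09], which is the sum of $s$ independent such matrices divided by $\sqrt s$.

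The papers [LPJ+24, PL24] report experiments in which CountSketch follows the free predictions, but they do not prove that it is free. We decide when it is, and we compute the risk whether it is or not.

### 1.1 Main results

Call a matrix $Y$ *$B$-bounded* if $\|Y\|^2\le B$ and $\|Y\|_F^2\le Bm$, where $B\ge1$ and $\|\cdot\|$ is the operator norm. An *instance* $(X,X',y,y',m)$ is $B$-bounded if the matrix obtained by stacking $X$ on $X'$ is $B$-bounded and $\|y\|^2+\|y'\|^2\le1$. This includes the usual proportional regime, and it also allows $d/m$ to be arbitrarily large. Unless stated otherwise, $C,c>0$ denote constants that depend only on $B$.

**Notation 1.** Let $\zeta(m)=\exp(-(\ln m)^{2/5})$.

Given pairs $(D_i,F_i)\in[1,\infty)\times[0,\infty)$ for $i\in[d]$, regress feature $j$ on the other features with penalties $D_i$, and set
$$a_j=\min_{g\in\mathbb R^d:\ g_j=0}\ \|x_j-Xg\|^2+\sum_iD_ig_i^2,\qquad b_j=\|x'_j-X'g\|^2+\sum_iF_ig_i^2 , \tag{2}$$
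where $b_j$ is evaluated at the minimizer $g$. These are the training cost and the test cost of cancelling feature $j$ by means of the others.

**Definition 1.** Given a law for a pair $(D,F)$, draw $d$ independent pairs from it and a uniform $j\in[d]$, and form $(a_j,b_j)$. Map the given law to the law of
$$(1,0)+\sum_{k=1}^{\mathrm{Poisson}(d/m)}\big(a^{(k)},b^{(k)}\big), \tag{3}$$
where the summands are independent copies of $(a_j,b_j)$. The *collision law* is the limit of the iterates of this map, started from the point mass at $(1,0)$.

Lemma 5 below shows that the limit exists and is a fixed point. The law of $D$ depends only on $X$ and $m$.

**Theorem 1.** *Consider feature hashing on a $B$-bounded instance. Let $(D_j,F_j)_{j\in[d]}$ be independent samples from the collision law, and let $w_D=(H+\operatorname{diag}(D_1,\dots,D_d))^{-1}X^Ty$. Then each of the quantities*
$$\Big|\mathbb E\,\mathrm{err}(\hat w)-\mathbb E\Big[\mathrm{err}(w_D)+\sum_jF_jw_{D,j}^2\Big]\Big|,\qquad \|\mathbb E\hat w-\mathbb Ew_D\|,\qquad \Big|\frac{\mathbb E\,\mathrm{df}}m-1+\mathbb E\frac1D\Big|$$
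*is at most $C\zeta(m)$.*

A weight placed on feature $j$ is also placed on the other features in its bucket, and the model must compensate for them. The penalty $D_j$ accounts for this on the training set, and $F_j$ accounts for it on the test set. The risk and the mean together also give the risk of an average of independently hashed predictors.

The theorem covers $s$-hashing for every $s$, with the same constant. Indeed, $s$-hashing is feature hashing applied after replacing each feature by $s$ copies scaled by $1/\sqrt s$, and this replacement preserves $B$-boundedness.

Our second result gives the order of the error of the Gaussian formula, for each individual data set.

**Theorem 2.** *Let $X$ be $B$-bounded, let $\|y\|\le1$, let $\varphi=\frac1m\sum_j\|x_j\|^4$, and let $\mu$ solve (1). For $s$-hashing,*
$$c\,\frac{\varphi^2}{s^2}-C\zeta(m)\ \le\ \Big(1-\frac1\mu\Big)-\frac{\mathbb E\,\mathrm{df}}m\ \le\ \frac{\varphi^2}{s^2}+C\zeta(m),$$
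*and $\|\mathbb E\hat w-w_\mu\|\le C\varphi/s^2+C\zeta(m)$. Moreover, for every $m\ge2$ there are a $2$-bounded $X$ and a unit vector $y$ such that $\|\mathbb E\hat w-w_{\mu'}\|\ge c/s^2-C\zeta(m)$ for all $s$ and all $\mu'\ge0$.*

Thus the Gaussian degrees of freedom are asymptotically correct exactly when $\varphi/s\to0$. For fixed $s$, an infinite ensemble of hashed predictors need not be a ridge predictor for any penalty. The gap decays quadratically in $s$, so it can be hard to see in experiments.

For the last result, asymptotic freeness refers to expected normalized traces.

**Theorem 3.** *Let $m\to\infty$ with $d/m\to\xi\in(0,\infty)$, and let $A$ be an $s$-hashing matrix, where $s=s(m)$. Then $A^TA$ is asymptotically free from every norm-bounded sequence of deterministic symmetric matrices having a limiting spectral distribution if and only if $s\to\infty$.*

Theorems 1 and 2 concern expectations over the hash functions and a positive ridge parameter. We do not claim that the rate $\zeta(m)$ is optimal.

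**Proof Technique.** The *$N$-lift* of an instance has $Nm$ buckets. Its training and test matrices are block diagonal, with $N$ copies of $X$ and of $X'$. Its targets are $y,y'$ in the first copy and zero in all other copies. The $N$-lift is again $B$-bounded, and its $2$-lift is the $2N$-lift. We show that lifting hardly changes the risk. For large $N$, the copies and the buckets locally form a tree, and on a tree the regression can be solved by elimination.

**Notation 2.** For feature hashing on the $N$-lift, with $Z'=X'A^T$ and $t\in[0,1]$, let
$$\mathcal E_N=\mathbb E\,\mathrm{err}(\hat w),\qquad \tau_N=\frac{\mathbb E\operatorname{tr}(I+Z^TZ)^{-1}}{Nm},$$
$$L_N(t)=\mathbb E\min_\theta\Big(\|y-Z\theta\|^2+t\|y'-Z'\theta\|^2+\|\theta\|^2\Big).$$

Our two technical lemmas are the following.

**Lemma 4.** *For every $B$-bounded instance and $t\in[0,1]$,*
$$|L_1(t)-L_2(t)|+|\tau_1-\tau_2|\le C\zeta(m)^3,\qquad |L_1(t)-L_1(0)-t\,\mathcal E_1|\le Ct^2\ln^2(2m).$$

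**Lemma 5.** *Fix a $B$-bounded instance. The collision law exists, has finite mean, and is a fixed point of (3). As $N\to\infty$, we have $\tau_N\to\mathbb E[1/D]$, and $L_N$ converges pointwise to a function $L_\infty$ whose right derivative at $0$ is $\mathbb E[\mathrm{err}(w_D)+\sum_jF_jw_{D,j}^2]$.*

**Previous Results.** Exact risks of sketched regression are known for sketches with independent entries, for orthogonal sketches and for free sketches [LD20, CZYS23, Ba24, LPJ+24, PL24]. For hashing, the guarantees we know of are upper bounds that follow from subspace embeddings and approximate matrix products [CW13, NN13, CNW16]. Heidary [H26] recently obtained the embedding parameters conjectured in [NN13]. Such bounds say when the effect of a sketch is small, but they do not identify it when it is of constant order.

**Key Tool: Sums over Eulerian Graphs.** Freksen, Kamma and Larsen [FKL18] determined when hashing preserves the norm of one vector. Following Kane and Nelson [KN14], they expanded the moments of the error over Eulerian multigraphs. They grouped the graphs by their numbers $\alpha$ of vertices and $\beta$ of components, since such a graph has weight $m^{\beta-\alpha}$.

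We apply this idea to products in which the hashing matrix alternates with data matrices. The data matrices then form a second Eulerian graph, and $\alpha-\beta$ controls the number of its components. The graphs of leading order turn out to be exactly those whose contribution is unchanged by lifting.

Let $A$ be an $s$-hashing matrix and $P=A^TA$. Let $u,v$ have norm at most $1$, and let $M_1,\dots,M_{r-1}$ be $d\times d$ matrices with $\|M_p\|\le1$ and nuclear norm $\|M_p\|_*\le m$. Put
$$W=\mathbb E\big[u^TPM_1PM_2\cdots M_{r-1}Pv\big].$$
Define $W_N$ in the same way with $Nm$ buckets, with $N$ diagonal copies of each $M_p$, and with $u,v$ in the first copy. Define $W_G$ by replacing $A$ with a matrix of independent $N(0,1/m)$ entries.

**Theorem 6.** *For all $r,N,s\ge1$,*
$$|W|\le(2r^2)^r,\qquad |W-W_N|\le\frac{(2r^2)^r}m,\qquad |W-W_G|\le\frac{(2r^2)^r}s .$$

### 1.2 Related Work

The role of $\varphi$ in Theorem 2 parallels that of the ratio $\|x\|_\infty/\|x\|_2$ in [FKL18] and in Jagadeesan's extension to several non-zeros per column [J19]. In each case hashing behaves like a dense sketch on inputs that are spread over many features.

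Male [M20] showed that permutation invariant matrices can fail to be free, and Au *et al.* [ACD+21] proved that under suitable hypotheses they are free over the diagonal. The negative half of Theorem 3 is an instance of this phenomenon. The positive half is in the spirit of the universality theorems of [BvH24]. Our main contributions are Theorems 1 and 2, which give an explicit law, treat fixed targets and the test error, and hold uniformly in $d$.

Recursions for the resolvents of sparse random matrices appear in [BL10]. Vontobel [Vo13] used large lifts to describe tree approximations. Bounds on graph sums of the kind in Lemma 7 are due to Mingo and Speicher [MS12], and a related bound was used for sparse sketches in [NN13].

## 2 Summing over Eulerian Graphs

In this section we prove Theorem 6 and deduce Theorem 3. Graphs may have loops and parallel edges. A graph is *Eulerian* if all its degrees are even.

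**Lemma 7.** *Consider a connected Eulerian graph in which every edge $e$ has an orientation $(e^-,e^+)$ and carries a $d\times d$ matrix $M_e$. For every edge $e_0$,*
$$\Big|\sum_{j:\,\mathrm{vertices}\to[d]}\ \prod_eM_e\big(j(e^-),j(e^+)\big)\Big|\le\|M_{e_0}\|_*\prod_{e\ne e_0}\|M_e\| .$$

*Proof.* Take an Euler tour $e_1,\dots,e_k$, and transpose the matrices of the edges that it traverses backwards. The sum is the expansion of $\operatorname{tr}(M_{e_1}\cdots M_{e_k})$ over indices $j_1,\dots,j_k$, subject to $j_p=j_q$ whenever the tour is at the same vertex at times $p$ and $q$. For each such pair of times take an independent uniform $\epsilon\in\{-1,1\}^d$, and write $\mathbf 1_{j_p=j_q}=\mathbb E[\epsilon_{j_p}\epsilon_{j_q}]$. The sum becomes $\mathbb E\operatorname{tr}(S_1M_{e_1}\cdots S_kM_{e_k})$, where the $S_p$ are random diagonal sign matrices. Hölder's inequality for the trace finishes the proof. ∎

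**The Expansion.** Write $M_r=vu^T$ and $j_{2r+1}=j_1$. Then
$$W=\sum_{i\in[m]^r}\ \sum_{j\in[d]^{2r}}\ \prod_{p=1}^rM_p(j_{2p},j_{2p+1})\cdot\mathbb E\prod_{q=1}^{2r}A_{i_{\lceil q/2\rceil},\,j_q}.$$
Expand the expectation in joint cumulants, over partitions $\pi$ of $[2r]$. The columns of $A$ are independent, so $j$ must be constant on each part of $\pi$.

Suppose first that $s=1$. A nonempty product of entries from one column has expectation $1/m$ if the number of factors is even and they all lie in one row. Otherwise its expectation is $0$. The cumulant of a part is therefore a sum over its splittings into sets of even size, on each of which the row index is constant. A splitting into $k$ sets has weight $(-1)^{k-1}(k-1)!\,m^{-k}$. For general $s$, the cumulant of a part of size $2q$ is multiplied by $s^{1-q}$.

The splittings combine into a partition $\rho$ that refines $\pi$ and has parts of even size. We associate two Eulerian graphs with the pair $(\rho,\pi)$.

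1. The *collision graph* has the parts of $\rho$ as vertices. For every $p\in[r]$ it has an edge between the parts containing $2p-1$ and $2p$. Let $\alpha$ be its number of vertices and $\beta$ its number of components.
2. The *data graph* has the parts of $\pi$ as vertices. For every $p\in[r]$ it has an edge, carrying $M_p$, from the part containing $2p$ to the part containing $2p+1$ (modulo $2r$). Let $\gamma+1$ be its number of components, and let $S_\pi$ be its graph sum as in Lemma 7.

The row index must be constant on each component of the collision graph, which leaves $m^\beta$ choices for $i$. Hence
$$W=\sum_{\rho,\pi}\mathrm{Mob}(\rho,\pi)\,s^{|\pi|-r}\,m^{\beta-\alpha}\,S_\pi, \tag{4}$$
where $\mathrm{Mob}(\rho,\pi)$ is the product of the factors $(-1)^{k-1}(k-1)!$ over the parts of $\pi$.

**Claim 8.** $|S_\pi|\le m^\gamma$ *and* $\gamma\le\alpha-\beta$.

*Proof.* The sum $S_\pi$ factors over the components of the data graph. By Lemma 7, the component containing $M_r$ contributes at most $1$, and every other component contributes at most $m$.

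For the second bound, form a bipartite multigraph whose nodes are the $\beta$ collision components and the $\gamma+1$ data components. Each of the $\alpha$ parts of $\rho$ lies in one component of each kind, and we join these two by an edge. Consecutive elements of $[2r]$ share a collision edge or a data edge, so this multigraph is connected. It follows that $\alpha\ge\beta+\gamma$. ∎

*Proof of Theorem 6.* For fixed $\rho$ we have $\sum_\pi|\mathrm{Mob}(\rho,\pi)|=\alpha!$, since the left side counts the permutations of the parts of $\rho$ by their cycles. Thus $\sum_{\rho,\pi}|\mathrm{Mob}(\rho,\pi)|$ counts collision graphs with labeled vertices. Such a graph is determined by a map $[2r]\to[\alpha]$, and $\alpha\le r$. The count is therefore at most $r^{2r+1}\le(2r^2)^r$. By Claim 8,
$$m^{\beta-\alpha}|S_\pi|\le m^{\gamma-(\alpha-\beta)}\le1,$$
which proves the first bound.

In the lift, all indices of a data component must belong to one copy. For the component containing $M_r$, this must be the first copy. So $S_\pi$ is multiplied by $N^\gamma$, and the corresponding term of (4) is multiplied by $N^{\gamma-(\alpha-\beta)}\in(0,1]$. Terms with $\gamma=\alpha-\beta$ are unchanged, and all other terms have $m^{\beta-\alpha}|S_\pi|\le1/m$. This proves the second bound.

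Finally, $|\pi|=r$ holds exactly when $\pi=\rho$ is a pairing. These terms sum to $W_G$ by Wick's formula. Every other term has $s^{|\pi|-r}\le1/s$. ∎

*Proof of Theorem 3.* Since $d=O(m)$, norm-bounded matrices satisfy the hypotheses of Theorem 6 after scaling by a constant. The expected normalized trace of a word that contains $P$ is then a constant multiple of an average of quantities of the form $W$. If $s\to\infty$, it differs from its Gaussian counterpart by $o(1)$. The Gaussian sketch is asymptotically free [V91], and hence so is $s$-hashing.

Otherwise, pass to a subsequence on which $s$ is constant. Let $Q=P^2-\kappa I$, where $\kappa$ is any constant. Let $M$ be diagonal, with $\lfloor d/2\rfloor$ entries equal to $1$, as many equal to $-1$, and a zero if $d$ is odd. Freeness would imply $\frac1d\mathbb E\operatorname{tr}(QMQM)\to0$ for the $\kappa$ that centers $P^2$ in the limit. Since the features are exchangeable,
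$$\mathbb E\operatorname{tr}(QMQM)=2\lfloor d/2\rfloor\big(\mathbb EQ_{11}^2-\mathbb EQ_{12}^2\big).$$
By Theorem 6, $\mathbb EQ_{12}^2\le\mathbb E(P^4)_{11}/(d-1)\to0$.

With probability tending to $1$, feature $1$ occupies $s$ distinct buckets and no other feature hits these buckets more than once. So $(P^2)_{11}=\sum_jP_{1j}^2$ converges in law to $1+\mathrm{Poisson}(\xi s^2)/s^2$. Fatou's lemma gives $\liminf\mathbb EQ_{11}^2\ge\xi/s^2>0$, and freeness fails. ∎

## 3 Computing the Risk

In this section we prove Theorems 1 and 2 from Lemmas 4 and 5. The lemmas are proved in Section 4.

*Proof of Theorem 1.* Apply the second bound of Lemma 4 to the instance and to its $2$-lift, with $t=\zeta(m)^{3/2}$. Together with the first bound, this gives
$$|\mathcal E_1-\mathcal E_2|\le C\zeta(m)^3/t+Ct\ln^2(4m)\le C\zeta(m)^{5/4}.$$
We apply this estimate and Lemma 4 to the lifts of orders $N=1,2,4,\dots$ and sum. For every $p\ge0$,
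$$\sum_{i\ge0}\zeta(2^im)^{p+1/4}\le\zeta(m)^p\sum_{i\ge0}\zeta(2^i)^{1/4}=O(\zeta(m)^p).$$
Hence $\mathcal E_N$ converges along powers of two to a limit $\mathcal E_\infty$ with $|\mathcal E_1-\mathcal E_\infty|\le C\zeta(m)$. By Lemma 5 we also get $|\tau_1-\mathbb E[1/D]|\le C\zeta(m)$, which is the claim about $\mathrm{df}$, and
$$\sup_{t\in[0,1]}|L_N(t)-L_\infty(t)|\le C\zeta(Nm)^2 .$$

To identify $\mathcal E_\infty$, let $t_N=\zeta(Nm)$. The last display and Lemma 4 give
$$\Big|\mathcal E_N-\frac{L_\infty(t_N)-L_\infty(0)}{t_N}\Big|\le Ct_N\ln^2(2Nm)\longrightarrow0 .$$
So $\mathcal E_\infty$ is the right derivative of $L_\infty$ at $0$, and Lemma 5 yields the claim about the test error.

For the mean predictor, we may assume by scaling that $\|y\|^2\le1/2$. Take $X'=z^T$ for a unit vector $z$, and take $y'=\pm1/\sqrt2$. Both instances are $(B+1)$-bounded, and they have the same collision law. Subtracting the two formulas for the test error gives $|z^T(\mathbb E\hat w-\mathbb Ew_D)|\le C\zeta(m)$. The law of $D$ does not depend on $z$, so we may take the supremum over $z$. ∎

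We turn to Theorem 2. Solving the least squares problem in (2) gives
$$a_j=x_j^T(I+K_j)^{-1}x_j,\qquad\text{where } K_j=\sum_{i\ne j}\frac{x_ix_i^T}{D_i}\preceq BI . \tag{5}$$
In particular, $\|x_j\|^2/(1+B)\le a_j\le\|x_j\|^2\le B$.

**Lemma 9.** *Let $R=(I+\sum_jx_jx_j^T/D_j)^{-1}$, with the $D_j$ drawn independently from the collision law. Then*
$$1-\mathbb E\frac1D=\frac1m\mathbb E\operatorname{tr}(I-R)\qquad\text{and}\qquad c\varphi\le\operatorname{Var}(1/D)\le\varphi .$$

*Proof.* The variable $D-1$ is compound Poisson, and $D_j$ is independent of $a_j$. Removing one summand from (3) (the Mecke formula) gives
$$\mathbb E\frac{D-1}D=\frac1m\sum_j\mathbb E\frac{a_j}{D_j+a_j}. \tag{6}$$
By the Sherman–Morrison formula, $a_j/(D_j+a_j)=x_j^TRx_j/D_j$. These terms sum to $\operatorname{tr}(I-R)$, which proves the identity.

Next, $\mathbb ED=1+\frac1m\sum_j\mathbb Ea_j\le1+B$, and $\operatorname{Var}D=\frac1m\sum_j\mathbb Ea_j^2$ lies between $\varphi/(1+B)^2$ and $\varphi$. Since $D\ge1$, we have $\operatorname{Var}(1/D)\le\operatorname{Var}D$. By (6) and Jensen's inequality,
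$$-\operatorname{Cov}(D,1/D)=\frac1m\sum_j\mathbb E\frac{a_j^2}{D_j(D_j+a_j)}\ge\frac{\operatorname{Var}D}{(1+2B)^2}.$$
The Cauchy–Schwarz inequality now gives $\operatorname{Var}(1/D)\ge\operatorname{Var}D/(1+2B)^4$. ∎

*Proof of Theorem 2.* Apply Theorem 1 and Lemma 9 to the matrix with $s$ scaled copies of each feature. Its value of $\varphi$ is $\varphi/s$. Let $V$ be the $d\times d$ diagonal matrix whose $j$th entry is the average of $1/D$ over the $s$ copies of feature $j$. The entries of $V$ are independent and lie in $(0,1]$. They have mean $\bar v=\mathbb E[1/D]$ and variance
$$\sigma^2\in[\,c\varphi/s^2,\ \varphi/s^2\,].$$

Write $R_V=(I+XVX^T)^{-1}$. In the original coordinates, the predictor $w_D$ becomes $w(V)=VX^TR_Vy$. We use the same notation when $V$ is a scalar, so that $w_\mu=w(1/\mu)$. With $\Delta=X(V-\bar v)X^T$, two applications of the resolvent identity give
$$\mathbb ER_V-R_{\bar v}=R_{\bar v}\,\mathbb E[\Delta R_V\Delta]\,R_{\bar v},\qquad\text{while}\qquad \mathbb E\Delta^2=\sigma^2\sum_j\|x_j\|^2x_jx_j^T. \tag{7}$$
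All these resolvents lie between $I/(1+B)$ and $I$. Hence
$$\delta:=\frac1m\operatorname{tr}(\mathbb ER_V-R_{\bar v})\in\big[(1+B)^{-3}\varphi\sigma^2,\ \varphi\sigma^2\big].$$

The function $\Phi(z)=z+\frac1m\operatorname{tr}(I-R_z)$ has derivative in $[1,1+B]$ for $z\ge0$. Equation (1) says that $\Phi(1/\mu)=1$, and Lemma 9 says that $\Phi(\bar v)=1+\delta$. Therefore
$$\delta/(1+B)\le\bar v-1/\mu\le\delta .$$
Since $\mathbb E\,\mathrm{df}/m$ is within $C\zeta(m)$ of $1-\bar v$, the first claim follows.

For the second claim, write
$$\mathbb Ew(V)-w(\bar v)=\bar vX^T(\mathbb ER_V-R_{\bar v})y-\mathbb E\big[(V-\bar v)X^TR_VX(V-\bar v)\big]X^TR_{\bar v}\,y .$$
By (7), $\|\mathbb ER_V-R_{\bar v}\|\le B^2\sigma^2$. The last expectation lies between $0$ and $B\sigma^2I$. So the left side has norm at most $C\sigma^2$. The map $z\mapsto w(z)$ is $\sqrt B$-Lipschitz on $[0,\infty)$, and $\varphi\le B^2$. Thus $\|w(\bar v)-w_\mu\|\le\sqrt B\,\delta\le C\sigma^2$ as well.

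For the last claim, take $n=d=m$, $X=\operatorname{diag}(\sqrt2,1,\dots,1)$ and $y=(e_1+e_2)/\sqrt2$. Then $\varphi\ge1$. Let $U=1/(1+V_{11})$ and $\psi(z)=z/(2-z)$. The first two coordinates of $\sqrt2\,(y-X\,\mathbb Ew(V))$ are $(\mathbb E\psi(U),\mathbb EU)$. For a ridge predictor they are $(\psi(z),z)$ for some $z\in[0,1]$.

On $[0,1]$ we have $\psi''\ge1/2$ and $0\le\psi'\le2$. Also $\operatorname{Var}U\ge\sigma^2/16$. Consequently
$$|\mathbb E\psi(U)-\psi(z)|+2|\mathbb EU-z|\ \ge\ \mathbb E\psi(U)-\psi(\mathbb EU)\ \ge\ \sigma^2/64 .$$
So $\mathbb Ew(V)$ is at distance at least $c/s^2$ from every ridge predictor, and Theorem 1 completes the proof. ∎

## 4 Analyzing the Lifts

In this section we prove Lemmas 4 and 5. Let $X_t$ be $X$ stacked on $\sqrt t\,X'$, and define $y_t$ in the same way. Put $Z_t=X_tA^T$. Then $X_t$ is $B$-bounded, $\|y_t\|\le1$, and
$$L_1(t)=\mathbb E\,y_t^T(I+Z_tZ_t^T)^{-1}y_t .$$

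### 4.1 Doubling an Instance

To pass from the moments in Theorem 6 to resolvents, we need a bound on the norm of the hashed data.

**Lemma 10.** *There is an absolute constant $C_0\ge1$ such that $\mathbb E\|XA^T\|^{2q}\le(C_0Bq)^q$ for every $B$-bounded $X$ and every positive integer $q\ge\log_2m$.*

*Proof.* Let $Y$ be a sum of independent $[0,1]$-valued variables with $\mathbb EY\le q$. Then $\mathbb Ee^Y\le e^{2q}$, and so
$$\mathbb EY^q\le q!\,e^{2q}\le(e^2q)^q. \tag{8}$$
Call feature $j$ *heavy* if $\|x_j\|^2>B/q$, and *light* otherwise. Split $XA^T=Z_{\rm heavy}+Z_{\rm light}$ accordingly.

There are at most $mq$ heavy features, so (8) applies to the number of heavy features in a given bucket. Now $\|Z_{\rm heavy}\|^2$ is at most $B$ times the largest of these numbers. Hence $\mathbb E\|Z_{\rm heavy}\|^{2q}\le m(e^2Bq)^q$.

For the light features we use the noncommutative Khintchine inequality [Bu05]. It states that for fixed matrices $Y_j$ and independent uniform signs $\sigma_j$,
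$$\mathbb E\Big\|\sum_j\sigma_jY_j\Big\|^{2q}\le(2q)^q\Big[\operatorname{tr}\Big(\sum_jY_jY_j^T\Big)^q+\operatorname{tr}\Big(\sum_jY_j^TY_j\Big)^q\Big].$$
Condition on $h$, and take $Y_j=x_je_{h(j)}^T$ for the light $j$. The first trace is at most $mB^q$. The second equals $\sum_{i\in[m]}p_i^q$, where $p_i$ is the sum of $\|x_j\|^2$ over the light features in bucket $i$. Applying (8) to $qp_i/B$ gives $\mathbb Ep_i^q\le(e^2B)^q$. Thus $\mathbb E\|Z_{\rm light}\|^{2q}\le2m(2e^2Bq)^q$. Since $m\le2^q$, the lemma follows. ∎

*Proof of Lemma 4.* We start with the first bound. The quantities involved lie in $[0,1]$, so we may assume that $m$ is large in terms of $B$.

For $k\ge1$, each of the moments
$$\mathbb E\,y_t^T(Z_tZ_t^T)^ky_t\qquad\text{and}\qquad\frac1m\mathbb E\operatorname{tr}(Z^TZ)^k$$
changes by at most $(2Bk^2)^k/m$ when we pass to the $2$-lift. For the first, apply Theorem 6 with $u=v=X_t^Ty_t/\sqrt B$ and $M_p=X_t^TX_t/B$. For the second, let $H=\sum_i\lambda_iu_iu_i^T$ be a spectral decomposition. The moment equals $\sum_i\frac{\lambda_i}m\mathbb E[u_i^TP(HP)^{k-1}u_i]$, and $\sum_i\lambda_i/m\le B$. By symmetry between the copies, the same expression holds in the lift with $u_i$ in the first copy, so Theorem 6 applies again.

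Let $q=\lceil\log_2(2m)\rceil$, $\Lambda=2C_0Bq$ and $r=\lfloor\ln m/(4\ln\ln m)\rfloor$. Let $T(x)=T_r(1-2x/\Lambda)$, where $T_r$ is the Chebyshev polynomial of degree $r$, and define the polynomial
$$f(x)=\frac{1-T(x)/T(-1)}{1+x}.$$
The roots of $T$ are positive, so the absolute values of the coefficients of $T/T(-1)$ sum to $1$. Hence each of the $r$ coefficients of $f$ has absolute value at most $2$. Also $T(-1)\ge\frac12(1+2/\sqrt\Lambda)^r\ge\frac12e^{r/\sqrt\Lambda}$. For all $x\ge0$ we obtain
$$\Big|f(x)-\frac1{1+x}\Big|\le2e^{-r/\sqrt\Lambda}+3r\,x^r\,\mathbf 1_{x>\Lambda}.$$
By Lemma 10, both in the instance and in its $2$-lift,
$$\mathbb E\big[\|Z_t\|^{2r}\,\mathbf 1_{\|Z_t\|^2>\Lambda}\big]\le\Lambda^{r-q}(\Lambda/2)^q\le\Lambda^r/m .$$

Replace the resolvents by $f$ and compare moments. Each of $|L_1(t)-L_2(t)|$ and $|\tau_1-\tau_2|$ is at most
$$4e^{-r/\sqrt\Lambda}+\frac{6r\Lambda^r}m+\frac{2r(2Br^2)^r}m .$$
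For large $m$, both $\Lambda$ and $2Br^2$ are at most $\ln^2m$, so the last two terms total at most $8r/\sqrt m$. Moreover $r/\sqrt\Lambda\ge c\sqrt{\ln m}/\ln\ln m\ge3(\ln m)^{2/5}$ for large $m$. This proves the first bound.

For the second bound, let $J_t(\theta)$ be the objective in the definition of $L_1(t)$, and let $z=Z'^T(y'-Z'\hat\theta)$. Since $\hat\theta$ minimizes $J_0$, every $\eta\in\mathbb R^m$ satisfies
$$J_t(\hat\theta+\eta)\ge J_t(\hat\theta)+\|\eta\|^2-2t\langle z,\eta\rangle\ge J_t(\hat\theta)-t^2\|z\|^2 .$$
Now $\mathbb EJ_t(\hat\theta)=L_1(0)+t\,\mathcal E_1$, and so $0\le L_1(0)+t\,\mathcal E_1-L_1(t)\le t^2\,\mathbb E\|z\|^2$. As $\|\hat\theta\|\le1$, we have $\|z\|\le\|Z'\|(1+\|Z'\|)$. Lemma 10 gives $\mathbb E\|z\|^2\le C\ln^2(2m)$. ∎

### 4.2 The Limit of Large Lifts

We now prove Lemma 5. The instance is fixed, and implicit constants in this subsection may depend on it.

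Define a random tree of buckets with root $o$ as follows. Each bucket $\nu$ independently has $n_\nu\sim\mathrm{Poisson}(d/m)$ *members*. Each member has an independent uniform type $j\in[d]$, and has one child bucket for every $i\ne j$. Given boundary values in $[1,\infty]$ for the buckets at depth $\ell$, define at smaller depths
$$D_\nu(t)=1+\sum_{\text{members of }\nu}a_j(t). \tag{9}$$
Here $a_j(t)$ is given by (5) for the matrix $X_t$, with the values of the member's children as penalties. Write $D^\ell_\nu(t)$ for the result when all boundary values equal $1$.

Differentiating the minimum in (2) gives
$$\partial_ta_j=\|x_j'-X'g\|^2+\sum_i(\partial_tD_i)\,g_i^2, \tag{10}$$
where $g$ is the minimizer. So $(D_o^\ell(0),\partial_tD^\ell_o(0))$ is distributed as the $\ell$th iterate in Definition 1.

**Claim 11.** *Let $\vartheta=B/(1+B)$. Any two choices of boundary values at depth $\ell$ give values at depth $k<\ell$ that agree within a factor $(1+B)^{\vartheta^{\ell-1-k}}$.*

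*Proof.* For $k=\ell-1$ this follows from the bounds after (5). By (5), $a_j$ is nondecreasing in each penalty. If all penalties are multiplied by $\kappa\ge1$, then $a_j$ is multiplied by at most
$$\frac{1+B}{1+B/\kappa}=\frac1{(1-\vartheta)+\vartheta/\kappa}\le\kappa^\vartheta,$$
by the AM-GM inequality. The claim follows by induction towards the root. ∎

A deeper truncation supplies boundary values at depth $\ell$, and $D^\ell_\nu\le1+Bn_\nu$. Hence $D_\nu^\ell(t)$ converges, uniformly in $t\in[0,1]$, to a limit $D_\nu(t)$ that satisfies (9).

**Claim 12.** *Almost surely, $\partial_tD_o^\ell$ converges uniformly on $[0,1]$. Moreover, $\sup_{\ell,t}|\partial_tD_o^\ell(t)|$ is integrable.*

*Proof.* Let $\omega_\nu$ be the product of the coefficients $g_i$ along the path from $o$ to $\nu$. Unrolling (10) gives
$$\partial_tD_o^\ell=\sum_{k<\ell}\ \sum_{\nu\text{ at depth }k}\omega_\nu^2\sum_{\text{members of }\nu}\|x'_j-X'g\|^2. \tag{11}$$
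In the notation of (5), applied to $X_t$, the minimizer is $g_i=x_i^T(I+K_j)^{-1}x_j/D_i$. Therefore
$$\sum_iD_ig_i^2=x_j^T(I+K_j)^{-1}K_j(I+K_j)^{-1}x_j\le\vartheta a_j .$$
This has two consequences. First, $\|g\|^2\le B$, and so $\|x'_j-X'g\|^2\le B(1+B)$. Second, by induction on $k$,
$$\sum_{\nu\text{ at depth }k}\omega_\nu^2D^\ell_\nu\le\vartheta^kD^\ell_o\le\vartheta^k(1+Bn_o).$$

Let $n^*_k$ be the largest $n_\nu$ at depth at most $k$. The $k$th term of (11) is $O(\vartheta^k(1+n^*_k)^2)$, uniformly in $\ell$ and $t$. The expected number of buckets at depth at most $k$ is $e^{O(k+1)}$, so $\mathbb Ee^{n^*_k}\le e^{O(k+1)}$ and $\mathbb E(1+n_k^*)^2=O((k+1)^2)$. Thus (11) has a majorant whose sum is integrable.

For fixed $k$, the $k$th term is a continuous function of $t$ and of finitely many values $D_\nu^\ell(t)$. It therefore converges uniformly in $t$ as $\ell\to\infty$. Together with the majorant, this proves the claim. ∎

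*Proof of Lemma 5.* By Claims 11 and 12, $D_o$ is almost surely continuously differentiable on $[0,1]$, and the iterates in Definition 1 converge to the law of $(D_o(0),\partial_tD_o(0))$. This law has finite mean. Passing to the limit in (9) and (10) shows that it is a fixed point.

Now explore the $N$-lift, starting from the first copy. Reveal the buckets of its $d$ features, then the other features in these buckets, then the buckets of the remaining features in the copies just found, and so on. Stop upon reaching the buckets of depth $\ell$.

There are $N$ features of each type, and each falls in a given bucket with probability $1/(Nm)$. For fixed $\ell$ the size of the exploration is bounded in probability, so the probability of meeting a copy or a bucket twice tends to $0$. By the Poisson approximation of the binomial, the explored structure converges in total variation to $d$ independent trees as above, truncated at depth $\ell$.

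Suppose that the explored structure is such a forest. We bound the minimum that defines $L_N(t)$ from both sides.

- For a lower bound, drop the nonnegative terms of all unexplored copies and buckets. This corresponds to boundary values $1$.
- For an upper bound, set $\theta$ to zero on the buckets of depth $\ell$ and on all unexplored buckets. Unexplored copies then have zero weights and zero targets, so they cost nothing. This corresponds to boundary values $\infty$.

In both cases, minimize from the leaves upwards. Consider a copy attached through feature $j$ to a bucket of weight $\theta_\nu$. By (2), this copy and its descendants contribute $a_j(t)\theta_\nu^2$, whatever the signs. The bucket and its descendants thus cost $D_\nu(t)\theta_\nu^2$, with $D_\nu(t)$ given by (9).

By Claim 11 the two bounds agree within a factor that tends to $1$ as $\ell\to\infty$. All these minima lie in $[0,1]$. Letting $N\to\infty$ and then $\ell\to\infty$ gives
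$$L_N(t)\longrightarrow L_\infty(t)=\mathbb E\min_w\Big(\|y-Xw\|^2+t\,\mathrm{err}(w)+\sum_jD_j(t)w_j^2\Big),$$
where the $D_j(\cdot)$ are independent copies of $D_o(\cdot)$.

The minimizer has norm at most $1$, and at $t=0$ it equals $w_D$. Claim 12 allows us to differentiate under the expectation. The right derivative at $0$ is $\mathbb E[\mathrm{err}(w_D)+\sum_jF_jw_{D,j}^2]$, with $F_j=\partial_tD_j(0)$.

Finally, by symmetry between the buckets,
$$\tau_N=\mathbb E\big[(I+Z^TZ)^{-1}_{11}\big]=\mathbb E\Big[\Big(\min_{\theta:\,\theta_1=1}\|Z\theta\|^2+\|\theta\|^2\Big)^{-1}\Big].$$
The same exploration, started from bucket $1$, shows that this minimum converges in law to $D_o(0)$. The minimum is at least $1$, so $\tau_N\to\mathbb E[1/D]$. ∎
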